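# What Does the Loss of Distributional Reinforcement Learning Converge To?

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distributional critics are observed to train with small, nearly constant gradients. The existing explanation is that the cross-entropy is Lipschitz, which is true of any target and does not involve the return distribution. We prove that bootstrapping the return distribution imposes an exact law: **the KL training loss tends to $\log(1/\gamma)$, whatever the network, the dynamics or the scale of the rewards.**

The law holds in time average as the number of atoms grows, for on-policy data with arbitrarily small smooth reward noise and vanishing label smoothing. It covers Neural Fitted Z-Iteration, and small-step SGD whose last-layer norm is $o(\sqrt T)$. The hidden layers may be trained in any way, and neither realizability nor convergence is assumed. For the C51 projection, the constant changes by at most $(1-\gamma)^3$. Without noise or smoothing, the mean squared logit gradient is still $O(1-\gamma)$ for any number of atoms. For finite environments with discrete rewards satisfying an arithmetic condition, the loss of the exact histogram solution tends to $\min\{h,\log(1/\gamma)\}$, where $h$ is the entropy rate of the rewards.

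## 1 Introduction

Distributional reinforcement learning (RL) fits the law of the return, although the agent usually acts only on its mean [1]. Sun, Jiang and Kong [2] asked how the extra information helps optimization. They found that distributional critics have much smaller gradients than classical critics throughout training. Palenicek et al. [3] later found that the gradient norm of a categorical critic stays nearly constant, while that of a squared-loss critic grows by an order of magnitude.

Current theory explains little of this. The analysis in [2] uses linear logits and a frozen target. It bounds the gradient by $kl$, for $k$ atoms and features of norm $l$, and leaves the evaluation of the gradient noise as future work. In [3] the logit gradient is bounded by $\sqrt2$. Both bounds also hold when the target encodes only a scalar.

A Gaussian calculation suggests a different explanation. Consider one state with Gaussian rewards of variance $\rho^2$. The return has variance $\sigma^2=\rho^2/(1-\gamma^2)$, and the expected KL divergence of a sampled Bellman target from the true return distribution is
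$$\log\frac1\gamma+\frac{\gamma^2\sigma^2+\rho^2}{2\sigma^2}-\frac12=\log\frac1\gamma .$$
The noise level cancels. We show that training forces this same value on critics that are deep, misspecified and still moving. Our contributions are as follows.

- We bound the loss and gradients along the whole bootstrapped SGD trajectory of an arbitrary network. The bound on the loss has the right order once the reward noise spans a bin (Theorem 1).
- We identify the exact limit of the loss, which depends only on the discount factor (Theorem 2). The usual scalar targets do not have this property.
- For discrete rewards, we determine how much randomness is needed for the exact solution to reach this limit (Theorem 3).

## 2 Related Work

**Optimization of distributional RL.** Gradient bounds for histogram losses go back to Imani and White [4]. Lyle et al. [5] show that distributional and classical updates often coincide in tabular and linear settings. Farebrother et al. [6] report strong results from cross-entropy with scalar targets. Convergence analyses treat tabular or linear critics, with mixture updates [7, 8, 9] or a preconditioned KL update [10]. We study the loss and gradient of the ordinary KL update, with no restriction on the hidden layers beyond bounded features.

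**Balance identities.** Three of our ingredients are familiar. Entropy equals log-loss at the optimal softmax temperature [11]. Telescoping a quadratic function of the weights gives identities for SGD [12]. On-policy sampling makes current and successor states equal in law [13]. We combine them with the entropy lost in a Bellman backup. The main additional step is to show that training keeps the predicted histogram smooth, so that the projection does not restore this entropy.

**Information in the return.** For correct Bayesian beliefs, expected belief movement equals expected uncertainty reduction [14]. Our critics need not be correct. Arumugam et al. [15] use mutual information with the return to study credit assignment. In fractal geometry, the analogous quantity is the projection entropy of Feng and Hu [16], which equals dimension times Lyapunov exponent. Theorem 3 uses that idea and a theorem of Jordan and Rapaport [17], which builds on [18, 19].

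## 3 Preliminary Knowledge

**Classical RL.** A transition is $(x,r,x')$, where $x=(s,a)$ and $x'$ is the state-action pair used for bootstrapping. We take $2/3\le\gamma<1$ and normalize rewards to $[0,1-\gamma]$, so returns lie in $[0,1]$. We write $H$ for Shannon entropy in nats, TV for total variation distance, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $C$ denotes absolute constants.

**Categorical distributional RL.** There are $k=N+1\ge2$ atoms $i/N$, for $0\le i\le N$. The backup $K_r$ is the Markov kernel that sends the index $j$ to the integer nearest to
$$Nr+\gamma j+wU,\qquad U\sim\mathrm{Unif}[-\tfrac12,\tfrac12].$$
The choice $w=\gamma$ is the *histogram backup*, which pushes a histogram density through $z\mapsto r+\gamma z$ and bins it again. The choice $w=1$ is the *C51 projection* [1]. We use two constants for each.

| Backup | $c_*$ | $\lambda$ |
|---|---|---|
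| Histogram | $1/\gamma$ | $\log(1/\gamma)$ |
| C51 | $3-2\gamma$ | $\int_{-\gamma/2}^{\gamma/2}c(t)\log c(t)\,dt$, with $c(t)=2-\gamma+(1-\gamma-\lvert t\rvert)_+$ |

In both cases $\log c_*\le2(1-\gamma)$ and $0\le\lambda-\log(1/\gamma)\le(1-\gamma)^3$. See Appendix A.

**Categorical loss.** The critic has logits $u=W\phi(x)$ and predicts $q=\mathrm{softmax}(u)$. Here $\phi$ is the last hidden layer, and $\|\phi\|\le l$. If $q'$ is the prediction of the target network at $x'$, then the target, loss and logit gradient are
$$p=(1-\varepsilon)K_rq'+\frac{\varepsilon}{k}\mathbf 1,\qquad \ell=\mathrm{KL}(p\,\|\,q),\qquad g=\nabla_u\ell=q-p .$$
The standard algorithm has $\varepsilon=0$. The cross-entropy is $\ell+H(p)$ and has the same gradient. Since $g$ sums to zero, Pinsker's inequality gives
$$\|g\|^2\le\tfrac12\|g\|_1^2\le\ell. \tag{1}$$

## 4 Optimization Analysis

Section 4.1 establishes an entropy balance for any training run. We use it to bound gradients in Section 4.2 and to find the limiting loss in Section 4.3. Section 4.4 treats discrete rewards.

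### 4.1 Entropy Balance within Neural Fitted Z-Iteration and SGD

**Two training procedures.** Each runs for $T$ rounds.

- **Neural Fitted Z-Iteration (Neural FZI).** The sampling law is fixed, and each round uses the previous critic as its target network. We require only that the new last layer $W$ be a stationary point of that round's expected loss.
- **SGD.** Each round draws a transition and sets $W_{t+1}=W_t-\eta\,g_t\phi_t(x_t)^\top$, where $\eta l^2\le1$. The feature map $\phi_t$, the target network and the sampling law may depend on the history in any way.

In this setting, $\mathbb E$ averages over the run and over a uniformly chosen round. The object of study is
$$L=\mathbb E\,\ell .$$

**Imbalance.** Regard $q$ and $q'$ as random points of the simplex, and put
$$\delta=\mathrm{TV}\big(\mathrm{law}(q),\mathrm{law}(q')\big).$$

**Proposition 1 (Size of the imbalance).** *Let $\mu_t,\mu_t'$ be the laws of $x_t,x_t'$ given the history. Suppose that in every round, in expectation, $\mathrm{TV}(\mu_t,\mu'_t)\le\alpha$ and $\mathrm{TV}(\mu_t,\mu_{t+1})\le\beta$. Then:*

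1. *$\delta\le\alpha$ if the target network is the current critic.*
2. *$\delta\le\alpha+1/T$ for Neural FZI.*
3. *$\delta\le\alpha+P\beta+P/T$ if, after each round, an independent coin of probability $1/P$ copies that round's critic into the target network.*

Stationary on-policy sampling has $\alpha=\beta=0$. A uniformly sampled sliding buffer of $n$ transitions has $\beta\le1/n$. Its $\alpha$ is at most $1/n$ plus the fraction of transitions that are terminal or that bootstrap from an action other than the stored one. A terminal transition uses the point mass at $0$ as $q'$.

**Two derivatives.** Let $M$ be the path Laplacian, so that $\langle Mu,v\rangle=\sum_{i<N}(u_{i+1}-u_i)(v_{i+1}-v_i)$. Define
$$A=\mathbb E\langle u,g\rangle,\qquad B=\mathbb E\langle Mu,g\rangle .$$
These are the mean derivatives of the loss in the last-layer directions $W$ and $MW$. The first direction rescales the logits and the second roughens them. Both derivatives vanish in Neural FZI.

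**Reward noise.** Let $\nu$ be the conditional law of $r$ given the round, the history, $x$ and $x'$. Some results use one of the following conditions.

- **(N1)** The TV distance between $\nu$ and its translate by $1/N$ is at most $1-\omega$, where $\omega>0$.
- **(N2)** The law $\nu$ has a $\Lambda$-Lipschitz density on $\mathbb R$.

Fresh uniform noise two bins wide gives (N1) with $\omega=1/2$. Fresh noise with a Lipschitz density, of any amplitude, gives (N2).

**Proposition 2 (Entropy balance).** *The following hold for any run with bounded logits, under any optimizer.*

*(a) $L\le\log c_*+A+\delta\log k$.*

*(b) Under (N1) with $\varepsilon=0$,*
$$L\ge\frac{\omega}{57}\Big(\log(2-\gamma)+A-\delta(28+\log k)\Big),\qquad \mathbb E\|\nabla_u^2\ell\|_{\rm op}\le2\sqrt{L/\omega}.$$

*(c) Under (N2) with $\varepsilon=k^{-1/3}$,*
$$|L-A-\lambda|\le C\Big(\sqrt{B_+}+\delta\log k+(1+\Lambda)(L+\log k)k^{-1/3}\Big).$$
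*If instead $\varepsilon=0$ and $\max_iu_i-\min_iu_i\le b$, the last term in the parentheses may be replaced by $\sqrt{\Lambda b/k}+(1+\Lambda)/k$.*

The proofs are in Appendix B. When $A=0$, the mean loss equals the mean entropy of the prediction minus that of the target. The target is a shifted copy of another prediction, shrunk by the factor $\gamma$, and shrinking costs exactly $\log(1/\gamma)$ nats. The entropies of the two predictions cancel on average. What remains is the entropy added by the projection, which (b) controls through $L$ and (c) controls through $B$.

### 4.2 Stable Gradients for Arbitrary Networks

For SGD, define
$$\zeta=\frac{\|W_0\|^2+\mathbb E\|W_T\|^2}{\eta T}.$$

**Theorem 1 (Gradient size under bootstrapping).** *For SGD with any $k$, $\varepsilon$, $T$ and rewards,*
$$\Big(1-\frac{\eta l^2}{2}\Big)L\le\log c_*+\delta\log k+\frac{\|W_0\|^2-\mathbb E\|W_T\|^2}{2\eta T}. \tag{2}$$
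*In particular,*
$$\mathbb E\|g\|^2\le L\le4(1-\gamma)+2\delta\log k+\frac{\|W_0\|^2}{\eta T}.$$
*Under (N1) with $\varepsilon=0$, we also have*
$$L\ge\frac{\omega}{57}\Big(\log(2-\gamma)-\frac\zeta2-\delta(28+\log k)\Big).$$

The proof is in Appendix C.

**Interpretation of Theorem 1.** On balanced data, the root mean square of the logit gradient is $O(\sqrt{1-\gamma})$, compared with the worst-case bound $\sqrt2$. The bound passes to any weights, or to the input, through a bound on the corresponding Jacobian. It controls the full second moment, so it also controls the gradient noise. Under (N1), the mean logit curvature is $O(\sqrt{(1-\gamma)/\omega})$.

The lower bound keeps the gradient from vanishing unless the logits blow up. Indeed, $p_i\log(p_i/q_i)\le(p_i-q_i)_+(1+\log(1/q_i))$, so
$$\|g\|_1\ge\frac{2\ell}{1+\log(1/\min_iq_i)}.$$

### 4.3 Universality of the Loss

**Theorem 2 (Universal loss).** *Assume (N2) and let $\varepsilon=k^{-1/3}$.*

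*(1) (Neural FZI) For any sequence of networks,*
$$|L-\lambda|\le C\Big((1+\Lambda)k^{-1/3}\log k+\delta\log k\Big).$$

*(2) (SGD) For any evolution of the hidden layers with $\zeta\le1$,*
$$|L-\lambda|\le C\Big((1+\Lambda)k^{-1/3}\log k+\delta\log k+l\sqrt\eta+\sqrt\zeta\Big).$$

*Both statements hold with $\varepsilon=0$ if the logits have range at most $b$. The first error term is then $\sqrt{\Lambda b/k}+(1+\Lambda)/k$.*

Part (1) includes every on-policy stationary point of categorical temporal-difference learning, with $\delta=0$. In part (2), the term $\zeta$ vanishes as long as the features do not degenerate.

**Proposition 3 (Growth of the last layer).** *Let $\varepsilon>0$. Suppose that all $\phi_t(x_t)$ lie in a fixed subspace $\mathcal V$. Suppose also that, for some $c_0>0$, the mean of $|\langle v,\phi_t(x_t)\rangle|$ given the history is at least $c_0\|v\|$ for all $t$ and all $v\in\mathcal V$. Then $\mathbb E\|W_T\|^2=O(\sqrt T)$ as $T\to\infty$.*

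The proofs are in Appendix C. Any frozen feature map under a fixed sampling law satisfies the hypothesis, including the linear model of [2]. Under this hypothesis, with (N2), $\varepsilon=k^{-1/3}$, on-policy sampling and a target network as in Proposition 1, the histogram backup gives
$$\lim_{k\to\infty}\ \limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \Big|L-\log\frac1\gamma\Big|=0 .$$

**Interpretation of Theorem 2.** Distributional bootstrapping normalizes its own loss. For example, let several tasks share hidden layers and have separate last layers. From the viewpoint of one task, the others only change its features. Every task that meets the hypotheses therefore has the same limiting loss, however different the reward scales are. This is a possible mechanism for the success of categorical critics in multi-task learning [20].

**Remark: The Role of the Return Distribution.** Keep the network and the KL loss, but use a one-hot target at the atom nearest to $r+\gamma\,\mathrm{mean}(q')$. This is the sampled form of the classical baseline in [2]. A $\Lambda$-Lipschitz density is at most $\sqrt\Lambda$, so each atom is selected with conditional probability at most $\sqrt\Lambda/N$. The conditional entropy and variance of the target then give, for every network,
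$$L\ge\log(N/\sqrt\Lambda),\qquad \mathbb E\|g\|^2\ge1-\sqrt\Lambda/N .$$
Bootstrapping the distribution thus reduces the second moment of the logit gradient by a factor of order at least $1/(1-\gamma)$.

Other scalar targets depend on the reward scale. In a one-state environment at the true value, the squared loss equals $\mathrm{Var}(r)$. A binned Gaussian target of fixed width $\sigma$ has minimal loss at most $\mathrm{Var}(r)/(2\sigma^2)$, by data processing. Both vanish as the rewards are scaled down.

**Remark: The Loss Does Not Measure Accuracy.** Theorem 2 gives the same limit to an exact critic and to one that ignores its input. Hence a small KL loss, and the small gradient it implies, are not evidence of faster value learning. This matters because small gradient norms serve as the proxy for acceleration in [2].

### 4.4 A Phase Transition for Discrete Rewards

Let $(X_t,R_t)$ be a stationary Markov reward process with a finite irreducible state chain and a finite reward set $\mathcal R$. The entropy rate of its rewards is
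$$h=\lim_{n\to\infty}\tfrac1nH(R_0,\dots,R_{n-1}).$$
Let $q^{(k)}$ be any solution of $q^{(k)}(x)=\mathbb E[K_{R_0}q^{(k)}(X_1)\mid X_0=x]$. Its loss is
$$L_k=\mathbb E\,\mathrm{KL}\big(K_{R_0}q^{(k)}(X_1)\,\big\|\,q^{(k)}(X_0)\big).$$

Call $(\mathcal R,\gamma)$ *exponentially separated* if there is $\theta>0$ such that, for infinitely many $n$, distinct words in $\mathcal R^n$ have discounted sums at least $\theta^n$ apart.

**Theorem 3 (Irreducible loss).** *Under exponential separation, the histogram backup satisfies*
$$\lim_{k\to\infty}L_k=\min\Big\{h,\ \log\frac1\gamma\Big\}.$$
*For C51, every limit point of $L_k$ lies between this value and $\min\{h,\log(3-2\gamma)\}$.*

The proof is in Appendix D.

**Interpretation of Theorem 3.** Suppose that $\gamma=a/m$ in lowest terms and that, before normalization, the rewards are integers differing by less than $m$. By the rational root theorem, distinct words have distinct sums. These sums differ by at least $m^{-n}$, so separation holds.

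This covers rewards in $\{-1,0,1\}$ with $\gamma=0.99$. In that case the limiting loss equals the entropy rate up to about $0.01005$ nats, or one fair coin flip every 69 steps. Further randomness does not increase it.

## 5 Conclusion, Limitations and Future Work

Bootstrapping the return distribution fixes the scale of the optimization problem. Under the conditions above, the KL loss is determined by the discount factor, independently of what the network has learned.

**Limitations and Future Work.** Our results concern time-averaged losses and gradients. They do not establish uniform stability or faster convergence of values, and we report no experiments. Theorem 2 is asymptotic, and its error bound is not informative at $k=51$. The upper bound in Theorem 1 applies at every $k$.

We assume that the support contains all returns, so targets are never clipped. Strongly off-policy data can make $\delta\log k$ dominant. Adam and Polyak-averaged targets are covered by Proposition 2, but we have not bounded $A$, $B$ and $\delta$ for them. The exact law for arbitrary networks with discrete rewards remains open.

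## Appendix A. Entropy of a Categorical Backup

Let $\kappa(t)=\Pr(|t-wU|\le\frac12)$. The entries of $K_r$ are $K_{ij}=\kappa(i-Nr-\gamma j)$, and we use this formula for all $i,j\in\mathbb Z$. The function $\kappa$ is positive exactly on an open interval of length at most $2$. It satisfies $\int\kappa=1$ and $\sum_i\kappa(i-t)=1$.

Each column of $K$ therefore sums to one and has at most two nonzero entries. Since $\gamma\ge2/3$, each row has at most three nonzero entries, and they are consecutive.

Row $i$ sums to $c_i=c(i-Nr)$, where
$$c(t)=\sum_{n\in\mathbb Z}\kappa(t-\gamma n)$$
has period $\gamma$ and integral one over a period. For $w=\gamma$, the intervals $\gamma n+[-\gamma/2,\gamma/2]$ tile the line, so $c\equiv1/\gamma$. For $w=1$ we have $\kappa(t)=(1-|t|)_+$, which gives the function $c$ of Section 3. In both cases,
$$2-\gamma\le c\le c_*\le\tfrac53,\qquad \lambda=\int_{-\gamma/2}^{\gamma/2}c\log c .$$

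The difference $\lambda-\log(1/\gamma)$ is the KL divergence of $c$ from the uniform density on a period. For C51, the $\chi^2$ bound gives
$$0\le\lambda-\log\frac1\gamma\le\gamma\int(c-1/\gamma)^2\le\gamma\int(c-2+\gamma)^2=\tfrac23\gamma(1-\gamma)^3 .$$

Define
$$F(t)=\sum_i\kappa(i-t)\log c(i-t).$$
This function has period one and takes values in $[\log(2-\gamma),\log c_*]$. Its mean is $\int_{\mathbb R}\kappa\log c=\lambda$.

Extend probability vectors by zero to $\mathbb Z$, and define their roughness by
$$\mathcal E(v)=\sum_{j\in\mathbb Z}\big(\sqrt{v_{j+1}}-\sqrt{v_j}\big)^2\in[0,2].$$

**Lemma 1.** *For every probability vector $v$ and every reward $r$,*
$$H(v)-H(K_rv)=\sum_jv_jF(Nr+\gamma j)-D(v,r),\qquad 0\le D(v,r)\le14\,\mathcal E(v).$$

*Proof.* Put $a_i=(K_rv)_i/c_i$ and $D_i=\sum_jK_{ij}v_j\log(v_j/a_i)$, with $D_i=0$ if $a_i=0$. Then
$$\sum_iD_i=H(K_rv)-H(v)+\sum_{i,j}K_{ij}v_j\log c_i .$$
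By periodicity, $c_i=c(i-Nr-\gamma j)$ for every $j$. The last sum is therefore $\sum_jv_jF(Nr+\gamma j)$, and the identity holds with $D=\sum_iD_i$.

For $a_i>0$,
$$D_i=\min_{a>0}\sum_jK_{ij}\Big(v_j\log\frac{v_j}a-v_j+a\Big)\ge0 .$$
Choose $a=m_i^2$, where $m_i=\max\{\sqrt{v_j}:K_{ij}>0\}$. The function $t^2\log t^2-t^2+1$ and its derivative vanish at $t=1$, and its second derivative is at most $4$ on $(0,1]$. It is thus at most $2(1-t)^2$ on $[0,1]$. Hence
$$D_i\le2\sum_jK_{ij}(m_i-\sqrt{v_j})^2\le4c_*\sum_{j:\ K_{ij}K_{i,j+1}>0}\big(\sqrt{v_{j+1}}-\sqrt{v_j}\big)^2 ,$$
because a row contains at most two adjacent pairs. Each pair occurs in at most two rows, so $D\le8c_*\mathcal E(v)\le14\,\mathcal E(v)$. ∎

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Fix a measurable function $\psi$ from the simplex to $[0,1]$. Let $a_t$ and $b_t$ be the expectations of $\psi$ applied to the critic and to the target network of round $t$, both evaluated at $x\sim\mu_t$. The expectation of $\psi(q'_t)$ is within $\alpha$ of $b_t$. It remains to bound $|\sum_t(a_t-b_t)|/T$.

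In case 1, $a_t=b_t$. In case 2, $b_{t+1}=a_t$, so the sum telescopes to at most one in absolute value. In case 3,
$$|b_{t+1}-b_t-(a_t-b_t)/P|\le\beta,$$
so $|\sum_t(a_t-b_t)|\le P(1+T\beta)$. Taking the supremum over $\psi$ proves the claims. ∎

**Proof of Proposition 2.** The vector $u-\log q$ is constant, so
$$\langle u,g\rangle=\langle\log q,q-p\rangle=\ell+H(p)-H(q). \tag{3}$$
Let $\Delta=H(p)-H(K_rq')$. The standard bounds on the entropy of a mixture give $0\le\Delta\le\varepsilon\log(ek/\varepsilon)$, with $\Delta=0$ when $\varepsilon=0$. Combining (3) with Lemma 1,
$$L=A+\mathbb E[H(q)-H(q')]+\mathbb E\sum_jq'_jF(Nr+\gamma j)-\mathbb E D(q',r)-\mathbb E\Delta. \tag{4}$$
By the definition of $\delta$ and Lemma 1,
$$|\mathbb E[H(q)-H(q')]|\le\delta\log k,\qquad 0\le\mathbb ED(q',r)\le14\,\mathbb E\mathcal E(q)+28\delta. \tag{5}$$

**(a)** This follows from (4), (5) and $F\le\log c_*$.

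**(b)** Condition on the round, the history, $x$ and $x'$. This fixes $q$ and $q'$. Write $\ell(r)=\mathrm{KL}(K_rq'\|q)$, and let $S$ shift a sequence by one index.

If $r$ and $r+1/N$ both lie in $[0,1-\gamma]$, then $K_{r+1/N}q'=SK_rq'$. Using $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$,
$$\mathcal E(q)=\|S\sqrt q-\sqrt q\|^2\le2\big\|\sqrt q-\sqrt{K_rq'}\big\|^2+2\big\|\sqrt{K_{r+1/N}q'}-\sqrt q\big\|^2\le2\ell(r)+2\ell(r+1/N).$$
By (N1), there is a measure of mass at least $\omega$ such that both it and its translate by $1/N$ are dominated by $\nu$. Integrating against this measure and removing the conditioning gives
$$\mathbb E\mathcal E(q)\le4L/\omega. \tag{6}$$
Now (4) and (5) imply
$$(1+56/\omega)L\ge\log(2-\gamma)+A-\delta(28+\log k).$$
Since $\omega\le1$, this proves the first claim.

For the second, $\nabla_u^2\ell=\mathrm{diag}(q)-qq^\top$ has operator norm at most $\max_jq_j$. By Cauchy–Schwarz,
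$$2\max_jq_j\le\sum_{j\in\mathbb Z}|q_{j+1}-q_j|\le2\sqrt{\mathcal E(q)} .$$
Apply Jensen's inequality and (6).

**(c)** Condition as in (b), and let $f$ be the density of $\nu$.

*Step 1: the rounding phase averages out.* On each interval of length $1/N$, the function $r\mapsto F(Nr+\gamma j)-\lambda$ integrates to zero, while $f$ varies by at most $\Lambda/N$. Summing over the $N$ intervals that cover $[0,1]$,
$$\Big|\mathbb E\sum_jq_j'F(Nr+\gamma j)-\lambda\Big|\le\frac{\Lambda\log c_*}{N}. \tag{7}$$

*Step 2: the mean target is smooth.* Let $\bar p$ be the conditional mean of $p$. For $0\le i<N$, a change of variables gives
$$\bar p_{i+1}-\bar p_i=(1-\varepsilon)\sum_jq_j'\int\big(f(r+1/N)-f(r)\big)\kappa(i-Nr-\gamma j)\,dr .$$
Hence $|\bar p_{i+1}-\bar p_i|\le\Lambda/N^2$.

*Step 3: the prediction inherits this smoothness.* Put
$$J=\langle Mu,q\rangle=\sum_{i<N}(q_{i+1}-q_i)\log\frac{q_{i+1}}{q_i},\qquad V=\mathbb E\sum_{i<N}|u_{i+1}-u_i| .$$
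The definition of $B$ and Step 2 give
$$\mathbb EJ=B+\mathbb E\langle Mu,\bar p\rangle\le B+\Lambda V/N^2. \tag{8}$$
Let $\Omega=\sum_{i<N}|q_{i+1}-q_i|$. The inequality $(s-t)\log(s/t)\ge2(s-t)^2/(s+t)$ and Cauchy–Schwarz give $\Omega^2\le J$. Some $q_i$ is at most $1/k$, so $q_0+q_N\le2/k+\Omega$. Since $(\sqrt s-\sqrt t)^2\le|s-t|$,
$$\mathcal E(q)\le q_0+q_N+\Omega\le2/k+2\sqrt J. \tag{9}$$
Substituting (5) and (7)–(9) into (4),
$$|L-A-\lambda|\le C\Big(\sqrt{B_+}+\delta\log k+\frac{1+\Lambda}k+\frac{\sqrt{\Lambda V}}{k}\Big)+\mathbb E\Delta. \tag{10}$$

*Step 4: bounding $V$.* If $\varepsilon=0$ and the logits have range at most $b$, then $V\le Nb$ and $\Delta=0$. This proves the second form of (c).

If $\varepsilon>0$, every $p_i$ is at least $\varepsilon/k$. Therefore
$$\sum_{i<N}|u_{i+1}-u_i|\le2\sum_i\log\frac1{q_i}\le\frac{2k}\varepsilon\sum_ip_i\log\frac1{q_i}\le\frac{2k}\varepsilon(\ell+\log k).$$
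For $\varepsilon=k^{-1/3}$, this gives $\sqrt{\Lambda V}/k\le\sqrt{2\Lambda(L+\log k)}\,k^{-1/3}$. Also $\Delta\le Ck^{-1/3}\log k$. Inserting both bounds into (10) completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Proposition 3

For a symmetric positive semidefinite matrix $Q$, put $\Psi(W)=\frac12\mathrm{tr}(W^\top QW)$. One SGD step gives
$$\Psi(W_{t+1})-\Psi(W_t)=-\eta\langle Qu_t,g_t\rangle+\frac{\eta^2}2\langle Qg_t,g_t\rangle\|\phi_t(x_t)\|^2 .$$
This identity involves only the current feature vector, so it holds however the hidden layers change. Sum it over $t$ with $Q=I$ and with $Q=M$. Using (1) and $\|M\|_{\rm op}\le4$, we obtain
$$0\le A-\frac{\|W_0\|^2-\mathbb E\|W_T\|^2}{2\eta T}\le\frac{\eta l^2}2L,\qquad B\le2\zeta+2\eta l^2L. \tag{11}$$

**Proof of Theorem 1.** Inserting the upper bound on $A$ into Proposition 2(a) gives (2). The second display follows from (1), $\eta l^2\le1$ and $\log c_*\le2(1-\gamma)$. For the lower bound, insert $A\ge-\zeta/2$ into Proposition 2(b). ∎

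**Proof of Theorem 2.** In every round of Neural FZI, $g\phi^\top$ has mean zero. Taking inner products with $W$ and $MW$ gives $A=B=0$. Proposition 2(a) gives $L\le C\log k$, and Proposition 2(c) then proves part (1).

For SGD with $\zeta\le1$, Theorem 1 gives $L\le C(1+\delta\log k)$, which is $O(\log k)$. By (11) and $\eta l^2\le1$,
$$|A|+\sqrt{B_+}\le C\big(\sqrt\zeta+l\sqrt\eta+\delta\log k\big).$$
Proposition 2(c) proves part (2). Its second form gives the statements for $\varepsilon=0$. ∎

**Proof of Proposition 3.** Form $\widetilde W_t$ by subtracting the mean row from $W_t$ and projecting each row onto $\mathcal V$. The updates do not change $W_t-\widetilde W_t$, so it suffices to bound $G_t=\|\widetilde W_t\|^2$.

By (3) and $p_i\ge\varepsilon/k$,
$$\langle\widetilde W_t\phi_t,g_t\rangle=\langle u_t,g_t\rangle\ge\frac\varepsilon k\big(\max_iu_{t,i}-\min_iu_{t,i}\big)-\log k\ge\frac\varepsilon k\|\widetilde W_t\phi_t\|_\infty-\log k .$$
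Some row of $\widetilde W_t$ has norm at least $\sqrt{G_t/k}$. Apply the hypothesis to this row, and write $\mathbb E_t$ for expectation given the history. There are positive constants $b_1,b_2,b_3$, independent of $t$, with
$$\mathbb E_t[G_{t+1}-G_t]\le b_1-b_2\sqrt{G_t},\qquad |G_{t+1}-G_t|\le b_3(1+\sqrt{G_t}).$$
It follows that
$$\mathbb E_t[G_{t+1}^2-G_t^2]\le2G_t(b_1-b_2\sqrt{G_t})+b_3^2(1+\sqrt{G_t})^2 .$$
The right side is bounded above uniformly in $G_t$. Thus $\mathbb EG_T^2=O(T)$, and so $\mathbb EG_T=O(\sqrt T)$. ∎

## Appendix D. Proof of Theorem 3

Write $Z_t=\sum_{j\ge0}\gamma^jR_{t+j}$. We use the following case of [17, Theorem 1.1].

> If $(\mathcal R,\gamma)$ is exponentially separated and $(R_t)$ is stationary and ergodic with entropy rate $h$, then the law $\pi$ of $Z_0$ satisfies
> $$\lim_{s\downarrow0}\frac{\log\pi([z-s,z+s])}{\log s}=d:=\min\Big\{1,\frac h{\log(1/\gamma)}\Big\}\quad\text{for $\pi$-almost every }z .$$

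Our reward process is ergodic because the state chain is finite and irreducible.

*Step 1: $L_k\le\log c_*$.* The vector $q^{(k)}(X_0)$ is the conditional mean of the target, so
$$L_k=\mathbb EH\big(q^{(k)}(X_0)\big)-\mathbb EH\big(K_{R_0}q^{(k)}(X_1)\big).$$
By stationarity we may replace $X_0$ by $X_1$ in the first term. Lemma 1 gives the bound.

*Step 2: $L_k\le h$.* Fix $n\ge1$. Given the trajectory, draw an index $Y_n\sim q^{(k)}(X_n)$. For $t=n-1,\dots,0$, draw $Y_t$ from $Y_{t+1}$ through the kernel $K_{R_t}$. By the fixed-point equation, the law of $Y_0$ given $(X_0,R_0,X_1)$ is $K_{R_0}q^{(k)}(X_1)$. Hence
$$L_k=I(Y_0;R_0,X_1\mid X_0).$$
For $n\ge0$, let $e_n=H(R_0,\dots,R_{n-1},Y_n\mid X_0)$, where $Y_n\sim q^{(k)}(X_n)$. Data processing, the Markov property and stationarity give
$$L_k\le I(R_0,\dots,R_{n-1},Y_n;\,R_0,X_1\mid X_0)=e_n-e_{n-1}.$$
Summing over $n\le m$ yields $mL_k\le H(R_0,\dots,R_{m-1})+\log k$. Divide by $m$ and let $m\to\infty$.

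*Step 3: passage to the true return.* Each application of the kernel has rounding error at most one index. In the construction of Step 2, this gives
$$|Y_0/N-Z_0|\le\gamma^n+\frac1{N(1-\gamma)} .$$
Since $n$ is arbitrary, the predictions and targets converge weakly as $k\to\infty$. Their limits are the laws of $Z_0$ given $X_0$ and given $(X_0,R_0,X_1)$, respectively. KL divergence is jointly lower semicontinuous under weak convergence, so
$$\liminf_kL_k\ge I_*:=I(Z_0;R_0,X_1\mid X_0).$$

*Step 4: a lower bound on $I_*$.* Let $\Gamma_n=(R_0,X_1,\dots,R_{n-1},X_n)$. Given $(X_0,\Gamma_t)$, the return $Z_0$ is an invertible affine function of $Z_t$. The chain rule, the Markov property and stationarity therefore give
$$I(Z_0;\Gamma_n\mid X_0)=nI_* .$$
Put $\xi_n=\lfloor Z_0/\gamma^n\rfloor$. Given $\Gamma_n$, this variable takes at most two values. If $\mathcal X$ is the state space, then
$$nI_*\ge I(\xi_n;\Gamma_n\mid X_0)\ge H(\xi_n)-\log|\mathcal X|-\log2 .$$
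The cell containing $z$ lies inside $[z-\gamma^n,z+\gamma^n]$. By Fatou's lemma and the cited theorem, $\liminf_nH(\xi_n)/n\ge d\log(1/\gamma)$. Thus $I_*\ge\min\{h,\log(1/\gamma)\}$.

Together, the four steps give
$$\min\{h,\log(1/\gamma)\}\le\liminf_kL_k\le\limsup_kL_k\le\min\{h,\log c_*\}.$$
Substituting the two values of $c_*$ proves the theorem. ∎
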